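# Cost-Driven Representation Learning by Multi-Step Unrolling: Exact Depth and Global Convergence in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

## Abstract

MuZero learns a latent model by unrolling it for a few steps, predicting cumulative costs, and running gradient descent. We prove that this procedure solves infinite-horizon Linear Quadratic Gaussian (LQG) control, and we determine how many steps it must unroll. Let $\nu$ be the controllability index of the plant. With $\nu+1$ steps, every minimizer of the population loss, of any latent dimension, predicts values correctly at all horizons. With $\nu$ steps or fewer, every plant with invertible dynamics and positive definite state cost has a minimizer that plans with the wrong gain. We then analyze perturbed gradient descent on the nonconvex multi-step loss of a wide latent model with a spectral penalty. From one trajectory of length $T$, it finds in polynomial time a model whose planner has excess cost $\widetilde{\mathcal O}(1/T)$. The method uses no convex relaxation, observation reconstruction, or regression on latent transitions.

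## 1 Introduction

MuZero (Schrittwieser et al., 2020) trains an encoder and a latent transition function without giving either a target. It encodes a history, unrolls the transition function along the recorded actions, and fits scalar predictions at each step. It then plans in the learned model, possibly far beyond the training depth. The value equivalence principle explains why correct predictions would suffice for planning (Grimm et al., 2021). It does not explain why a short unroll should produce them, and in experiments the errors can grow quickly with the horizon (He et al., 2023).

Tian, Zhang, Tedrake and Sra (2022, 2026) made LQG control a test case for this form of learning. In their Part II, they found that a one-step loss suffers from *coordinate misalignment*: the transition can rotate the latent state without changing any predicted cost. They suggested multi-step prediction as a remedy, but left that loss unanalyzed because it contains high powers of the transition matrix. Their guarantee concerns a convex relaxation of the one-step loss, followed by an extra regression onto the next encoded state.

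This leaves the central questions open. Does multi-step cost prediction alone align the coordinates? How many steps does it take? Can gradient descent minimize the resulting loss? Our contributions answer these questions.

- **The exact depth.** For the squared-norm value head of Tian et al., the required depth is the controllability index plus one (Theorem 1). This depth suffices at every latent dimension, however slowly the plant mixes. Once the model has a few spare dimensions, it is necessary for every plant with invertible dynamics and positive definite state cost.
- **An end-to-end guarantee for gradient training.** Perturbed gradient descent, applied jointly to the encoder and the dynamics, yields a near-optimal controller in polynomial time (Theorem 2). To our knowledge, this is the first guarantee covering optimization, estimation and control for the multi-step loss.
- **Width has no statistical cost.** At the true state dimension, the loss can have spurious local minima (Proposition 2). A wide model avoids them, and our sample bound does not depend on the width. Its total degree in the dimensions is at most 5, compared with 45 in Tian et al. (2026).

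The closest result on extrapolation is by Cohen-Karlik et al. (2023). They treat single-input, single-output linear recurrent networks with symmetric transitions and balanced weights, and prove extrapolation at any width assuming that training converges. Their proof uses a moment problem. Ours is related in spirit to flat extensions of moment matrices (Curto and Fialkow, 1996), and it needs no symmetry.

Other work uses richer supervision or a different objective. Hardt et al. (2018) analyze gradient descent for output prediction under conditions on the characteristic polynomial. Sattar et al. (2026) prove a benign landscape for two-layer autoregressive predictors. Lutkus et al. (2026) show that global minimizers of multi-step state reconstruction losses support stabilization. Zheng and Tang (2026) study local minima of the LQG cost as a function of the controller.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The vector $u_{i:j}$ stacks $u_i,\dots,u_j$. A vector or matrix is $\mathcal O(\delta)$ if its norm is.

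## 2 Problem setup

Consider the system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2,
$$
with $x_t\in\mathbb R^{d_x}$, $y_t\in\mathbb R^{d_y}$, $u_t\in\mathbb R^{d_u}$ and $Q\succeq0$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are all independent. The learner knows $R$ and observes $y_t,u_t,c_t$. A policy $\pi$ has cost $J(\pi)=\limsup_n\frac1n\sum_{t<n}\mathbb E c_t$, and $J^*$ is the optimal cost.

The optimal policy is $u_t=K^*z_t$. Here $z_t$ is the steady-state Kalman estimate, with gain $L$, and $K^*$ comes from the stabilizing solution $P$ of the Riccati equation
$$
P=Q+A^\top PA_K,\qquad A_K=A+BK^*,\qquad K^*=-(R+B^\top PB)^{-1}B^\top PA. \tag{2.1}
$$
Let $\bar A=(I-LC)A$ and $\mathcal C_k=[A^{k-1}B,\dots,AB,B]$.

**Assumption 1.**

1. The $j$th powers of $A$, $\bar A$ and $A_K$ have norm at most $\alpha\rho^j$, where $\rho<1$.
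2. $(A,B)$ is controllable. Its *controllability index* $\nu$ is the least $k$ with $\operatorname{rank}\mathcal C_k=d_x$.
3. The matrices $\Sigma_v$, $R$ and $V=\sum_{j\ge0}(A^j)^\top QA^j$ have least eigenvalue $\Omega(1)$.
4. The matrices $B,C,Q,R,\Sigma_w,\Sigma_v$ have norm $\mathcal O(1)$.

Asymptotic notation hides these constants and the parameters $\sigma_u,\sigma$ introduced below. It hides no other dependence on dimensions, horizons or sample size. After a change of coordinates we may assume $V=I$, so that
$$
Q=I-A^\top A. \tag{2.2}
$$

Data come from one trajectory in steady state under independent inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$. A learned policy is evaluated by switching it on at time $0$ in an independent copy of this process.

### 2.1 Latent models and value equivalence

Fix a horizon $H\ge\nu$. Define the history and the cumulative cost by
$$
h_t=[y_{(t-H+1):t};u_{(t-H):(t-1)}],\qquad \bar c_t=\sum\nolimits_{j=0}^{H-1}\big(c_{t+j}-\|u_{t+j}\|_R^2\big).
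$$
Define $M^*$ by $\mathbb E[x_t\mid h_t]=M^*h_t$ under the data distribution. Unrolling the Kalman filter gives a matrix $M^{\rm KF}$ such that, under any inputs,
$$
z_t=M^{\rm KF}h_t+\bar A^Hz_{t-H}. \tag{2.3}
$$

A *latent model of width $m$* is a triple $(M,F,G)$ generating states $\hat s_k\in\mathbb R^m$. We compare these with the noiseless states $s_k$ of the plant:
$$
\hat s_0=Mh,\quad \hat s_{k+1}=F\hat s_k+Gu_k;\qquad s_0=M^*h,\quad s_{k+1}=As_k+Bu_k.
$$
For $\xi=[h;u_{0:(k-1)}]$, write $\hat s_k=\Phi_k\xi$ and $s_k=\Psi_k\xi$. Thus
$$
\Phi_k=[F^kM,F^{k-1}G,\dots,G].
$$
Set $X_k=\Phi_k^\top\Phi_k$.

The model predicts the value $\|\hat s_k\|^2$. It is *value equivalent* if $X_k=\Psi_k^\top\Psi_k$ for all $k\ge0$. In view of (2.2), we assign it the stage cost
$$
\|\hat s_k\|^2-\|F\hat s_k\|^2+\|u_k\|_R^2. \tag{2.4}
$$
The vector $F\hat s_k$ is $\hat s_{k+1}$ with $u_k=0$. A value equivalent model therefore has the correct stage costs along every input sequence. Minimizing their infinite sum gives the first action $K^*M^*h$.

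**Proposition 1.** *Let $\xi_{t,k}=[h_t;u_{t:(t+k-1)}]$.*

1. *All eigenvalues of $\operatorname{Cov}(\xi_{t,k})$ are $\Theta(1)$, and $\|\Psi_k\|=\mathcal O(1)$ uniformly in $k$. Moreover, $\operatorname{rank}M^*=d_x$ and $\|M^*-M^{\rm KF}\|=\mathcal O(\rho^H)$.*
2. *We have $\mathbb E[\bar c_{t+k}\mid\xi_{t,k}]=\xi_{t,k}^\top X_k^*\xi_{t,k}+b_k^*$, where $X_k^*=\Psi_k^\top\Psi_k+\mathcal O(\rho^{2H})$. The quantities $b_k^*$, $\mathbb E\bar c_t$ and $\operatorname{Var}\bar c_t$ are $\mathcal O(Hd_x)$.*

*Proof.* By stability, $(x_t,y_t,u_t)$ has spectral density $\mathcal O(1)$. Every stacked window thus has covariance $\mathcal O(1)$. The observations in $h_t$ equal an $\mathcal O(1)$ matrix times the inputs in $h_t$, plus an independent vector with covariance at least $I\otimes\Sigma_v$. This gives the lower bound on the covariance.

Consequently, $M^*$ and the regression matrix of $z_{t-H}$ on $h_t$ are $\mathcal O(1)$. Stability then bounds $\Psi_k$, and conditioning (2.3) on $h_t$ bounds $M^*-M^{\rm KF}$. The rank claim follows from $\operatorname{Cov}(M^*h_t)\succeq\sigma_u^2\mathcal C_H\mathcal C_H^\top$.

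For the second part, $x_{t+k+j}-A^j\Psi_k\xi_{t,k}$ is centered and independent of $\xi_{t,k}$. Summing over $j<H$ and using (2.2) gives $X_k^*=\Psi_k^\top(I-(A^H)^\top A^H)\Psi_k$, with $0\le b_k^*\le\mathbb E\bar c_t$. Finally, $\bar c_t$ is the squared norm of a centered Gaussian vector of dimension $Hd_x$ with covariance $\mathcal O(1)$. ∎

## 3 Method

### 3.1 Multi-step cost prediction

For a depth $\ell$ and parameters $\theta=(M,F,G,b_0,\dots,b_\ell)$, the loss is
$$
\mathcal L(\theta)=\frac1T\sum_{t=1}^T\sum_{k=0}^{\ell}\big(\|\Phi_k\xi_{t,k}\|^2+b_k-\bar c_{t+k}\big)^2. \tag{3.1}
$$
This is the MuZero-style objective of Tian et al. (2026), unrolled for $\ell$ steps and with $H$-step cumulative costs as targets. Each step has its own offset, since noise accumulates along the unroll.

To state the depth result, we take expectations, optimize the offsets, and drop the irreducible error and the $\mathcal O(\rho^{2H})$ truncation term in $X_k^*$. This gives the *population loss*
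$$
\mathcal E_\ell(M,F,G)=\sum\nolimits_{k=0}^{\ell}\operatorname{Var}\big(\|\Phi_k\xi_{t,k}\|^2-\|\Psi_k\xi_{t,k}\|^2\big).
$$
For $m\ge d_x$, its global minimizers are exactly the models with $X_k=\Psi_k^\top\Psi_k$ for all $k\le\ell$. The finite-sample result concerns (3.1) itself.

### 3.2 Training

To keep the powers of $F$ bounded, we minimize
$$
\mathcal G(\theta)=\mathcal L(\theta)+\mathcal R(F),\qquad \mathcal R(F)=\tfrac1m\operatorname{tr}\big((F^\top F)^N\big),\quad N=\lceil H\log m\rceil.
$$

We use the perturbed gradient descent (PGD) of Jin et al. (2017, Algorithm 2). It takes gradient steps of constant size. When the gradient is small and no perturbation has been made recently, it adds a random vector from a small ball. It then checks, a fixed number of steps later, whether the objective has fallen sufficiently below its value before the perturbation. If not, it returns the point before the perturbation.

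### 3.3 Planning

Suppose $\sigma_{d_x}(\mathcal C_{\ell-1})\ge\sigma>0$. Let $\widehat{\mathcal C}=[F^{\ell-2}G,\dots,G]$, and let $\Pi$ project onto its left singular vectors with singular value above $\sigma/2$. Beyond the training depth, the planner applies this projection before each transition. It uses
$$
\hat s_{k+1}=F_k\hat s_k+Gu_k,\qquad F_k=F\ \ (k<\ell),\qquad F_k=F\Pi\ \ (k\ge\ell), \tag{3.2}
$$
and minimizes
$$
\sum\nolimits_{k=0}^{H-1}\big(\|\hat s_k\|^2-\|F_k\hat s_k\|^2+\|u_k\|_R^2\big)+\|\hat s_H\|^2. \tag{3.3}
$$
The projection serves only to improve the rate from $T^{-1/2}$ to $T^{-1}$; see §4.7.

> **Algorithm 1: Latent model learning by multi-step unrolling**
>
> 1. **Input:** $T$, $H$, depth $\ell$, width $m$, an integer $m_0<m$, and $\sigma_u,\sigma$.
> 2. Collect one trajectory of length $T+3H$ with Gaussian inputs.
> 3. Draw a uniformly random $m\times m$ orthogonal matrix $U$. Let $F^{\rm init}$ be $U$ with its first $m_0$ columns set to zero.
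> 4. Run PGD on $\mathcal G$ from $M=0$, $F=F^{\rm init}$, $G=0$, $b=0$, with the parameters of §4.5.
> 5. **Return** the policy $\hat\pi$ that sets $\hat s_0=Mh_t$, minimizes (3.3), and applies the first action.

## 4 Theoretical guarantees and proofs

The first theorem identifies the required depth.

**Theorem 1.** *Let Assumption 1 hold.*

1. *If $\ell\ge\nu+1$, then for every $m\ge d_x$, every global minimizer of $\mathcal E_\ell$ is value equivalent. Infinite-horizon planning with (2.4) returns $K^*M^*h$.*
2. *Suppose $1\le\ell\le\nu$, $Q\succ0$, and $A$ is invertible. For every $m\ge d_x+\ell$, there is a global minimizer with $\|F\|<1$ in which infinite-horizon planning returns $KM^*h$, where $KM^*\ne K^*M^*$. The gain $K$ does not depend on $H$.*

The second theorem shows that gradient training succeeds at this depth. Its condition on $\mathcal C_{\ell-1}$ holds for some $\sigma>0$ exactly when $\ell\ge\nu+1$.

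**Theorem 2.** *Let Assumption 1 hold, let $\sigma_{d_x}(\mathcal C_{\ell-1})\ge\sigma>0$, and let $p\in(0,1)$. There are an absolute constant $a$ and a constant $c_0=\mathcal O(1)$ with the following property. Suppose*
$$
H\ge\max(\ell,c_0\log T),\qquad T\ge c_0\,\ell H^7d_x(d_y+d_u)^4\log^4(e/p),
$$
$$
m_0\ge T^a,\qquad m_0^2T^a/p\le m\le e^T.
$$
*Then, with probability at least $1-p$, Algorithm 1 stops within $T^a$ gradient steps and*
$$
J(\hat\pi)-J^*=\mathcal O\!\left(\frac{\ell H^6d_xd_u(d_y+d_u)^2\log^4(e/p)}{T}\right).
$$

With the smallest permitted $m_0$ and $m$, the running time is polynomial in $T$ and $1/p$. The controllability assumption of Tian et al. (2026) permits $\ell=d_x+1$. For comparison, their bound is
$$
\mathcal O\big(H^{22}d_x^{23}d_u(d_y+d_u)^{21}T^{-1}\log^5(T/p)\big).
$$
The rate in $T$ matches that of certainty equivalence with an identified model (Mania et al., 2019). We do not claim optimal dependence on the dimensions.

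We prove Theorem 1 in §4.2 and Theorem 2 in §4.7.

### 4.1 Alignment by the inputs

Starting from the zero history, $\ell-1$ inputs reach every state of the plant. An unroll of depth $\ell$ therefore contains each state together with all its successors. Correct values at that depth determine the inner products between them, and this fixes the transition.

**Lemma 1.** *Suppose $\sigma_{d_x}(\mathcal C_{\ell-1})\ge\sigma$ and $\|X_k-\Psi_k^\top\Psi_k\|\le\delta$ for all $k\le\ell$.*

1. *If $\delta=0$, the model is value equivalent.*
2. *If $\|F\|\le e$ and $\delta$ is below a sufficiently small constant, the rollouts (3.2) satisfy, uniformly over all $k\ge0$,*
$$
\big|\|\hat s_k\|^2-\|s_k\|^2\big|=\mathcal O(\delta)\|\xi\|^2.
$$

*Proof.* Write $\mathcal C=\mathcal C_{\ell-1}$ and $S=\widehat{\mathcal C}\mathcal C^\dagger$. Call $(\Phi_\ell\xi,\Psi_\ell\xi)$ a *pair of size $\lambda$* if $\|\xi\|\le\lambda$. Two pairs $(\hat s,s)$ and $(\hat s',s')$ of sizes $\lambda$ and $\lambda'$ satisfy
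$$
|\langle\hat s,\hat s'\rangle-\langle s,s'\rangle|\le\delta\lambda\lambda'. \tag{4.1}
$$

Take $h=0$. The inputs $[0;\mathcal C^\dagger x]$ show that $(Sx,x)$ is a pair of size $\|x\|/\sigma$. The inputs $[\mathcal C^\dagger x;u]$ show that
$$
(FSx+Gu,\ Ax+Bu) \tag{4.2}
$$
is a pair of size $\|x\|/\sigma+\|u\|$. If $(\hat s,s)$ is a pair of size $\lambda$, then by linearity $(\hat s-Ss,0)$ is a pair of size $\mathcal O(\lambda)$. Applying (4.1) to these pairs gives
$$
S^\top S=I+\mathcal O(\delta),\qquad S^\top\hat s=s+\mathcal O(\delta\lambda),\qquad \hat s=Ss+\mathcal O(\sqrt\delta\,\lambda). \tag{4.3}
$$

If $\delta=0$, then $S$ is an isometry, $FS=SA$, $G=SB$ and $\Phi_\ell=S\Psi_\ell$. Induction gives $\Phi_k=S\Psi_k$ for all $k\ge\ell$. This proves the first claim.

For the second claim, we first show that
$$
\Pi=SS^\top+\mathcal O(\delta). \tag{4.4}
$$
The matrix $\widehat{\mathcal C}^\top\widehat{\mathcal C}$ is a principal submatrix of $X_\ell$, so it is within $\delta$ of $\mathcal C^\top\mathcal C$. For $\delta<\sigma^2/4$, the projection $\Pi$ has rank $d_x$, and the discarded singular values are at most $\sqrt\delta$.

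Let $\Pi'$ be the corresponding right singular projection. Then $\|(I-\Pi')\mathcal C^\top\mathcal C\|\le2\delta$. Since $\mathcal C^\dagger=\mathcal C^\top\mathcal C\,\mathcal C^\top(\mathcal C\mathcal C^\top)^{-2}$,
$$
\|(I-\Pi)S\|\le\|\widehat{\mathcal C}(I-\Pi')\|\,\|(I-\Pi')\mathcal C^\dagger\|\le2\delta^{3/2}/\sigma^3.
$$
Thus $\Pi S=S+\mathcal O(\delta)$ has singular values $1+\mathcal O(\delta)$ and the same range as $\Pi$. This proves (4.4).

Now take $\|\xi\|\le1$, and let $c=\mathcal O(1)$ bound every $\|s_j\|$. The claim holds for $k\le\ell$ by hypothesis. Suppose inductively that $\|\hat s_j\|\le c+1$ for $\ell\le j\le k$, and put $r_j=S^\top\hat s_j$. For these $j$, (4.4) gives
$$
\hat s_{j+1}=FSr_j+Gu_j+\mathcal O(\delta).
$$
Applying (4.1) and (4.3) to the pair (4.2) yields
$$
r_{j+1}=Ar_j+Bu_j+\mathcal O(\delta),\qquad \|\hat s_{j+1}\|^2=\|Ar_j+Bu_j\|^2+\mathcal O(\delta).
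$$
Also $r_\ell=s_\ell+\mathcal O(\delta)$ by (4.3). Since $\sum_j\|A^j\|=\mathcal O(1)$, we get $r_k=s_k+\mathcal O(\delta)$ with a constant independent of $k$. Hence $\|\hat s_{k+1}\|^2=\|s_{k+1}\|^2+\mathcal O(\delta)$. For small $\delta$ this is at most $(c+1)^2$, which closes the induction. ∎

### 4.2 Proof of Theorem 1

Part 1 follows from Lemma 1. For part 2, we hide a delay line in the latent state and let it corrupt the dynamics after step $\ell$.

**A family of global minimizers.** Since $\ell\le\nu$, there is $\eta\ne0$ with $\eta^\top A^jB=0$ for $0\le j\le\ell-2$. Put $\eta_j=(A^\top)^{\ell-j}\eta$ for $1\le j\le\ell$. Then $\eta_j=A^\top\eta_{j+1}$ and $\eta_{j+1}^\top B=0$ for $j<\ell$.

Fix a vector $g\in\mathbb R^{d_x}$, to be chosen later. On states $(x,q)\in\mathbb R^{d_x}\times\mathbb R^\ell$, use the encoder $h\mapsto(M^*h,0)$ and the dynamics
$$
x^+=Ax+Bu+\kappa q_\ell Ag,\qquad q_1^+=\eta_1^\top(Ax+Bu),\qquad q_{j+1}^+=q_j.
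$$
For $\kappa=0$, induction shows that the state at step $k$ is given by
$$
x=s_k,\qquad q_j=\mathbf 1\{j\le k\}\,\eta_j^\top s_k. \tag{4.5}
$$
Because $q_\ell=0$ before step $\ell$, formula (4.5) holds for every $\kappa$ when $k\le\ell$. On these states, the quadratic form
$$
V_\tau(x,q)=\|x\|^2+\sum\nolimits_{j=1}^\ell\tau^{2j}q_j(q_j-\eta_j^\top x)
$$
equals $\|s_k\|^2$.

In the coordinates $(x,\tau q_1,\dots,\tau^\ell q_\ell)$, the form $V_\tau$ tends to the Euclidean one as $\tau\to0$. In the same coordinates, the transition matrix at $\kappa=0$ tends to $\operatorname{diag}(A,0)$. By (2.2) and $Q\succ0$, we have $\|A\|<1$.

Hence, for small $\tau>0$ and then small $\kappa$, the form $V_\tau$ is positive definite and the transition is a strict contraction for it. Choose $V_\tau$-orthonormal coordinates and pad with zeros. The result is a global minimizer of width $m$ with $\|F\|<1$.

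**The derivative of the gain.** We work in the coordinates $(x,q)$, where the state cost matrix is $V_\tau-F^\top V_\tau F$. At $\tau=\kappa=0$, the stabilizing Riccati solution is $\hat P=\operatorname{diag}(P,0)$, with gain $[K^*,0]$. Denote the stable closed-loop matrix by $F_{\rm cl}$.

The linearized Riccati equation is a Lyapunov equation for $F_{\rm cl}$. By the implicit function theorem, the stabilizing solution and its gain are smooth near $\tau=\kappa=0$. Let $K(\tau,\kappa)$ be the gain restricted to states $(x,0)$, and let a dot denote $\partial_\kappa$ at $(0,0)$.

Differentiating the Riccati equation gives $\dot{\hat P}=F_{\rm cl}^\top\dot{\hat P}F_{\rm cl}+Y$. By (2.1) and (2.2), the quadratic form of $Y$ is
$$
2q_\ell\,g^\top A^\top(PA_K-A)x=2q_\ell\,\zeta^\top x,\qquad \zeta:=(P-I)g.
$$
Since $\dot F$ vanishes on states $(x,0)$, differentiating the gain gives
$$
-u^\top(R+B^\top PB)\dot Kx=\sum\nolimits_{k\ge1}(F_{\rm cl}^{k-1}Gu)^\top Y\,F_{\rm cl}^k[x;0].
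$$
Both vectors in the $k$th term are step-$k$ states of the model with $\kappa=0$, so (4.5) applies to them. Therefore
$$
-(R+B^\top PB)\dot K=(A_K^{\ell-1}B)^\top Z(\zeta)A_K^\ell,\qquad Z(\zeta)=\sum_{i\ge0}(A_K^\top)^i(\eta\zeta^\top+\zeta\eta^\top)A_K^i.
$$
The matrix $A_K=(I+BR^{-1}B^\top P)^{-1}A$ is invertible. To obtain $\dot K\ne0$, it suffices to find $\zeta\in\operatorname{range}(I-P)$ with $Z(\zeta)A_K^{\ell-1}B\ne0$.

**The choice of $g$.** Equations (2.1) and (2.2) give
$$
I-P=A^\top(I-P)A+(K^*)^\top(R+B^\top PB)K^*.
$$
Thus $\ker(I-P)=\{x:K^*A^jx=0\text{ for all }j\ge0\}$. This subspace is invariant under $A_K$, and it is proper because $K^*\ne0$. So the complexified range of $I-P$ contains an eigenvector $\zeta$ of $A_K^\top$, with eigenvalue $\lambda\ne0$. For this vector,
$$
Z(\zeta)=\phi\zeta^\top+\zeta\phi^\top,\qquad \phi=(I-\lambda A_K^\top)^{-1}\eta\ne0.
$$

Controllability of $(A_K,B)$ gives $\zeta^\top B\ne0$. Hence some $v=A_K^{\ell-1}Bu$ has $\zeta^\top v\ne0$. If $Z(\zeta)v=0$, then $v^\top Z(\zeta)v=0$ forces $\phi^\top v=0$. But then $Z(\zeta)v=(\zeta^\top v)\phi\ne0$, a contradiction. By linearity, the real or imaginary part of $\zeta$ gives a real $g$ with $\dot K\ne0$.

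By continuity, $\partial_\kappa K(\tau,0)\ne0$ for small $\tau>0$. So $K(\tau,\kappa)\ne K^*$ for some arbitrarily small $\kappa$. Since $M^*$ has full row rank, $K(\tau,\kappa)M^*\ne K^*M^*$. ∎

### 4.3 Quadratic regression bound

From now on we assume the hypotheses of Theorem 2. Let $\mathcal P_k$ be the space of functions $g(\xi)=\xi^\top Y\xi+\beta$ of $\xi_{t,k}$, with $Y$ symmetric. With $\Sigma=\operatorname{Cov}(\xi_{t,k})$, the $L^2$ norm on this space is
$$
\|g\|_{L^2}^2=2\|\Sigma^{1/2}Y\Sigma^{1/2}\|_F^2+(\operatorname{tr}\Sigma Y+\beta)^2. \tag{4.6}
$$
Define
$$
e_{t,k}=\bar c_{t+k}-\mathbb E[\bar c_{t+k}\mid\xi_{t,k}],\qquad \varepsilon^2=\ell H^4d_x(d_y+d_u)^2\log^4(e/p)/T.
$$

**Lemma 2.** *With probability at least $1-p/3$, the initial value of $\mathcal L$ is at most $T^2$, and all $g_k\in\mathcal P_k$, $0\le k\le\ell$, satisfy*
$$
\tfrac12\|g_k\|_{L^2}^2\le\tfrac1T\sum\nolimits_tg_k(\xi_{t,k})^2\le2\|g_k\|_{L^2}^2, \tag{4.7}
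$$
$$
\Big|\tfrac1T\sum\nolimits_{t,k}e_{t,k}\,g_k(\xi_{t,k})\Big|\le\mathcal O(\varepsilon)\Big(\sum\nolimits_k\|g_k\|_{L^2}^2\Big)^{1/2}. \tag{4.8}
$$

*Proof.* We use two facts about Gaussian variables (Janson, 1997, Chapters 5 and 10).

- A polynomial $Z$ of degree $j$ satisfies $\|Z\|_{L^s}\le(s-1)^{j/2}\|Z\|_{L^2}$ for $s\ge2$. Also $\|Z\|_{L^2}\le c_j\|Z\|_{L^1}$, where $c_j$ depends only on $j$.
- The correlation between square-integrable functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors.

Let $\psi_t$ be a fixed square-integrable function of $(x_s,y_s,u_s)_{t-H\le s<t+2H}$. The stationary state covariance satisfies $\Sigma_x\succeq\sigma_u^2\sigma^2I$. By the Markov property and the second fact, the correlation of $\psi_t$ with $\psi_{t+3H+j}$ is at most $\|\Sigma_x^{-1/2}A^j\Sigma_x^{1/2}\|=\mathcal O(\rho^j)$. Hence
$$
\operatorname{Var}\Big(\tfrac1T\sum\nolimits_t\psi_t\Big)=\mathcal O(H/T)\operatorname{Var}\psi_1. \tag{4.9}
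$$

Let $\varphi_{t,k}$ list an orthonormal basis of $\mathcal P_k$ evaluated at $\xi_{t,k}$. It has $\mathcal O(d^2)$ entries, where $d=H(d_y+d_u)$. By the first fact, each entry has $L^4$ norm at most 3, and $\|e_{t,k}\|_{L^4}^2=\mathcal O(Hd_x)$. Applying (4.9) entrywise gives
$$
\mathbb E\Big\|\tfrac1T\sum_t\varphi_{t,\ell}\varphi_{t,\ell}^\top-I\Big\|_F^2=\mathcal O\Big(\frac{Hd^4}T\Big),\qquad
\mathbb E\sum_k\Big\|\tfrac1T\sum_te_{t,k}\varphi_{t,k}\Big\|^2=\mathcal O\Big(\frac{\ell H^2d^2d_x}T\Big).
$$
The initial loss has mean $\mathcal O(\ell H^2d_x^2)$.

These three random variables are nonnegative Gaussian polynomials of degree at most 8. Apply the first fact and Markov's inequality with $s=\log(9/p)$. Each is at most $\mathcal O(\log^4(e/p))$ times its mean, except with probability $p/9$. The claims follow from the lower bound on $T$, the inclusions $\mathcal P_k\subseteq\mathcal P_\ell$, and Cauchy–Schwarz. ∎

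### 4.4 Copies of the plant in the initialization

Every stable contraction is the restriction of a backward shift to an invariant subspace (Rota, 1960; Sz.-Nagy and Foias, 1970). We use this construction to find many nearly orthogonal copies of the unknown matrix $A$ inside $F^{\rm init}$.

**Lemma 3.** *Let $n=\lfloor m_0/d_x\rfloor$. With probability at least $1-p/3$, there is a matrix $W=[W_1,\dots,W_n]$, with $W_i\in\mathbb R^{m\times d_x}$, such that*
$$
\|W^\top W-I\|\le T^{2-a/2},\qquad \max\nolimits_i\|F^{\rm init}W_i-W_iA\|\le T^{2-a/2}.
$$

*Proof.* Fix $1\le j<H$. The law of $U^j$ is invariant under orthogonal conjugation. Each off-diagonal entry therefore has second moment at most $1/(m-1)$. A diagonal entry is distributed as $x^\top U^jx$ for an independent uniform unit vector $x$, so its second moment is at most
$$
\frac{\mathbb E(\operatorname{tr}U^j)^2+2m}{m(m+2)}.
$$
For $m\ge4j$, we have $\mathbb E(\operatorname{tr}U^j)^2=j+\mathbf 1\{j\text{ even}\}$ (Diaconis and Shahshahani, 1994; Diaconis and Evans, 2001). So every entry has second moment at most $3/m$.

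Let $\Pi_0$ project onto the first $m_0$ coordinates. By Markov's inequality, with probability at least $1-p/3$,
$$
\omega^2:=\sum\nolimits_{j=1}^{H-1}\|\Pi_0U^j\Pi_0\|_F^2\le\frac{9Hm_0^2}{mp}\le9HT^{-a}.
$$

Let $E_1,\dots,E_n$ embed $\mathbb R^{d_x}$ into disjoint blocks of those coordinates, and put
$$
W_i=\sum\nolimits_{j=0}^{H-1}U^{-j}E_iQ^{1/2}A^j.
$$
Note that $\|Q^{1/2}A^j\|\le1$. In $W^\top W$, the terms with equal powers of $U$ sum to $I_n\otimes(I-(A^H)^\top A^H)$. The other terms have total norm at most $H^2\omega$. Moreover,
$$
UW_i=W_iA+UE_iQ^{1/2}+\mathcal O(\rho^H),\qquad \Pi_0W_i=E_iQ^{1/2}+\mathcal O(H\omega).
$$
Since $F^{\rm init}=U(I-\Pi_0)$, both errors in the lemma are $\mathcal O(\rho^H+H^2\omega)$. This is at most $T^{2-a/2}$ for large $c_0$. ∎

### 4.5 Global convergence

Write $\mathcal L(\theta)=f(X,b)$, where $X=(X_0,\dots,X_\ell)$. The function $f$ is a convex quadratic. As in analyses of factorized convex problems (Burer and Monteiro, 2003; Haeffele and Vidal, 2017), we use spare capacity to find negative curvature at suboptimal points. Here the spare directions must also carry the correct dynamics. Lemma 3 supplies such directions, and training cannot disturb all of them.

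We use the following case of Jin et al. (2017, Theorem 3). Suppose a nonnegative function on $\mathbb R^D$ has $\beta$-Lipschitz gradient and Hessian, and initial value at most $\Delta$. Let $\epsilon\le\beta$. With probability at least $1-p'$, PGD stops within an absolute constant times
$$
\beta\Delta\epsilon^{-2}\log^4\big(D\beta\Delta/(\epsilon^2p')\big) \tag{4.10}
$$
iterations. Its output has gradient norm at most $\epsilon$ and Hessian at least $-\sqrt{\beta\epsilon}\,I$. Its step size, gradient threshold and perturbation radius are at most $1/\beta$, $\epsilon$ and $\epsilon/\beta$, respectively.

**Lemma 4.** *On the events of Lemmas 2 and 3, with probability at least $1-p/3$, PGD stops within $T^a$ iterations at a point with*
$$
\|F\|\le e^{1/H},\qquad f(X,b)\le f(X^*,b^*)+1/T.
$$

*Proof.* Let $\gamma=T^{-a_1}$, where the absolute constant $a_1$ is fixed at the end. We write $\operatorname{poly}(T)$ for a power of $T$ whose exponent is absolute and independent of $a_1$ and $a$. The plant dimensions, $H$, $\log m$, $\log(1/p)$ and the hidden constants are all at most $T$.

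**Smoothness on a sublevel set.** Suppose $\mathcal G(\theta)\le4T^2$. Then $\|F\|^{2N}\le4T^2m\le m^2$, so $\|F\|\le e^{1/H}$.

By the triangle inequality and the bound on the initial loss, the predictions have empirical $L^2$ norm at most $3T$. Equations (4.6) and (4.7) then bound $\|X_k\|_F$, $|b_k|$ and $\|\Phi_k\|_F^2=\operatorname{tr}X_k$ by $\operatorname{poly}(T)$. In particular, this bounds $\|M\|_F$ and $\|G\|_F$. The same equations and Cauchy–Schwarz bound $\nabla f$ and $\nabla^2f$.

A derivative of $F^jM$ or $F^jG$ of order at most three, along unit directions, has at most $(j+1)^3$ terms. In each term, the remaining factors $F$ contribute at most $e$, because $j\le\ell\le H$. For the penalty, Hölder's inequality for Schatten norms bounds the $i$th derivative by $(2N)^i\max(1,\mathcal R(F))$. The first three derivatives of $\mathcal G$ are therefore $\operatorname{poly}(T)$ on the sublevel set.

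**Applying PGD.** Choose a smooth nondecreasing function $\chi$ that is the identity up to $2T^2$ and constant beyond $3T^2$, with its first three derivatives bounded by an absolute constant. The first three derivatives of $\chi\circ\mathcal G$ are then bounded everywhere by some $\beta=\operatorname{poly}(T)$. We run PGD with this $\beta$ and with
$$
\Delta=T^2+1,\qquad \epsilon=\gamma^2/\beta,\qquad p'=p/3.
$$
The initial value is at most $\Delta$, because $\mathcal R(F^{\rm init})\le1$.

Consider the run on $\chi\circ\mathcal G$. Gradient steps do not increase the objective. A perturbation raises it by at most 1, and this increase is undone before any further perturbation. All iterates thus have value at most $T^2+2$, where $\chi$ is locally the identity. So the run coincides with the run on $\mathcal G$.

With probability at least $1-p/3$, the output satisfies
$$
\|\nabla\mathcal G\|\le\gamma,\qquad \nabla^2\mathcal G\succeq-\gamma I. \tag{4.11}
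$$
By (4.10), the number of iterations is at most $T^{a_2}$, where $a_2$ depends only on $a_1$. Each iteration moves $\theta$ by at most 2, so $\|F-F^{\rm init}\|_F\le2T^{a_2}$.

**An unused copy of the plant.** Since $\|W\|^2\le2$,
$$
\sum_{i=1}^n\Big(\|(F-F^{\rm init})W_i\|_F^2+\sum_{k\le\ell}\|\Phi_k^\top W_i\|_F^2\Big)\le8T^{2a_2}+\operatorname{poly}(T).
$$
Take $a$ sufficiently large in terms of $a_1$ and $a_2$. By averaging and Lemma 3, some $i$ satisfies
$$
\|W_i^\top W_i-I\|\le\gamma,\qquad\|FW_i-W_iA\|\le\gamma,\qquad\max\nolimits_{k\le\ell}\|\Phi_k^\top W_i\|\le\gamma.
$$

Move $(M,G)$ along the line $(M+sW_iM^*,\,G+sW_iB)$, keeping $F$ and $b$ fixed. The penalty is constant on this line, and $\Phi_k$ becomes $\Phi_k+s\Phi_k'$. The identity
$$
F^jW_i-W_iA^j=\sum\nolimits_{r<j}F^{j-1-r}(FW_i-W_iA)A^r
$$
shows that $\|\Phi_k'-W_i\Psi_k\|_F\le\gamma\operatorname{poly}(T)$. Hence $X_k$ becomes $X_k+sY_k+s^2Z_k$, where $Y_k=\Phi_k^\top\Phi_k'+(\Phi_k')^\top\Phi_k$ and $Z_k=(\Phi_k')^\top\Phi_k'$ satisfy
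$$
\|Y_k\|_F+\|Z_k-X_k^*\|_F\le\gamma\operatorname{poly}(T).
$$
The second derivative of $\mathcal G$ at $s=0$ is $2\langle\nabla_Xf,Z\rangle+\nabla_X^2f[Y,Y]$. By (4.11),
$$
\langle\nabla_Xf,X^*\rangle\ge-\gamma\operatorname{poly}(T).
$$

**Conclusion.** The matrices $X_k$ are homogeneous of degree two in $(M,G)$. Therefore
$$
2\langle\nabla_Xf,X\rangle=\langle\nabla_{(M,G)}\mathcal G,(M,G)\rangle\le\gamma\operatorname{poly}(T).
$$
Also $\|\nabla_bf\|\le\gamma$. Convexity of $f$ now gives
$$
f(X,b)-f(X^*,b^*)\le\langle\nabla_Xf,X-X^*\rangle+\langle\nabla_bf,b-b^*\rangle\le\gamma\operatorname{poly}(T).
$$
Fix $a_1$ so that the right side is at most $1/T$. Then fix $a_2$, $a$ and $c_0$, in that order. ∎

### 4.6 From value predictions to control

**Lemma 5.** *Suppose the planner's rollouts satisfy $|\|\hat s_k\|^2-\|s_k\|^2|\le\delta\|\xi\|^2$ for all $k\le H$. If $\delta\ge\rho^H$ and $H^3\delta^2$ is below a sufficiently small constant, then*
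$$
J(\hat\pi)-J^*=\mathcal O(d_uH^2\delta^2).
$$

*Proof.* Each state term in (3.3) is a value prediction, possibly with one input set to zero. As a quadratic form in $[h;u_{0:(H-1)}]$, the objective is therefore within $(2H+1)\delta$ of
$$
\sum\nolimits_{k<H}\big(\|s_k\|_Q^2+\|u_k\|_R^2\big)+\|s_H\|^2.
$$
This form has norm $\mathcal O(1)$ by stability, and its input block is at least $I\otimes R$. So (3.3) has a unique minimizer. Its first action is $\hat Kh$ with $\hat K=K_HM^*+\mathcal O(H\delta)$, where $K_H$ is the true $H$-step gain with terminal cost $I$.

Let $P_j$ be the true $j$-step value matrix with this terminal cost. Since $P\preceq I$, monotonicity and comparison with the policy $K^*$ give
$$
P\preceq P_j\preceq P+(A_K^j)^\top(I-P)A_K^j.
$$
Thus $K_H=K^*+\mathcal O(\rho^H)$. By Proposition 1, $D:=\hat K-K^*M^{\rm KF}$ is $\mathcal O(H\delta)$.

By (2.3), the policy applies $u_t=K^*z_t+\zeta_t$, where
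$$
\zeta_t=Dh_t-K^*\bar A^Hz_{t-H}.
$$
Let $h_t^0,z_t^0$ be the signals under the optimal policy, with the same past and the same innovations. Define $\zeta_t^0$ from them by the same formula.

The differences in $z$, $y$ and $u$ between the two runs are outputs of a causal filter with state matrix $A_K$, driven by $\zeta$. This filter has gain $\mathcal O(1)$. In the $\ell^2$ norm over any interval $[0,n]$, we thus have
$$
\|\zeta\|\le\|\zeta^0\|+\mathcal O(\sqrt H\|D\|+\rho^H)\|\zeta\|.
$$
The coefficient is at most $1/2$, so $\|\zeta\|\le2\|\zeta^0\|$. The limiting covariances of $h_t^0$ and $z_t^0$ are $\mathcal O(1)$, because the optimal closed loop has bounded spectral density. Hence $\limsup_t\mathbb E\|\zeta_t^0\|^2=\mathcal O(d_uH^2\delta^2)$.

Finally, completing the square with (2.1) gives
$$
\sum_{t<n}\mathbb Ec_t=nJ^*+\sum_{t<n}\mathbb E\|\zeta_t\|_{R+B^\top PB}^2+\mathbb E\|z_0\|_P^2-\mathbb E\|z_n\|_P^2.
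$$
Drop the last term, divide by $n$, and let $n\to\infty$. ∎

### 4.7 Proof of Theorem 2

The conclusions of Lemmas 2, 3 and 4 hold together with probability at least $1-p$. For the output of PGD, put
$$
g_k(\xi)=\xi^\top(X_k-X_k^*)\xi+b_k-b_k^*,\qquad r^2=\sum\nolimits_k\|g_k\|_{L^2}^2.
$$
Expanding the squares in $f$ and using (4.7) and (4.8) gives
$$
\tfrac12r^2-\mathcal O(\varepsilon)\,r\le f(X,b)-f(X^*,b^*)\le1/T.
$$
Hence $r=\mathcal O(\varepsilon)$. By (4.6) and Proposition 1, $\|X_k-\Psi_k^\top\Psi_k\|=\mathcal O(\varepsilon)$ for all $k\le\ell$.

The lower bound on $T$ gives $H^3\varepsilon^2\le1/c_0$. Lemma 1 therefore extends the error bound $\mathcal O(\varepsilon)$ to every planning step. Lemma 5 then yields $J(\hat\pi)-J^*=\mathcal O(d_uH^2\varepsilon^2)$, which is the stated bound. ∎

**Planning without the projection.** Suppose instead that $F_k=F$ for all $k$, and take $\|\xi\|\le1$. By (4.2) and (4.3), the error $\Delta_k=\hat s_k-Ss_k$ satisfies $\Delta_\ell=\mathcal O(\sqrt\varepsilon)$ and $\Delta_{k+1}=F\Delta_k+\mathcal O(\sqrt\varepsilon)$. Since $\|F\|\le e^{1/H}$, we get $\Delta_k=\mathcal O(H\sqrt\varepsilon)$ for $\ell\le k\le H$. Once $H^5\varepsilon$ is small, Lemma 5 gives excess cost $\mathcal O(d_uH^4\varepsilon)$, which is of order $T^{-1/2}$ up to logarithms.

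## 5 Additional discussion on MuZero

MuZero unrolls five steps. In the setting of this paper, five steps suffice for every plant with controllability index at most four, whatever its dimension.

The squared-norm head matters here, because it detects every latent direction. A head that ignores some coordinates allows a delay line in those coordinates to corrupt step $\ell+1$ unnoticed, for any $\ell$.

Tian et al. (2026) use width exactly $d_x$. The next proposition describes that case. A smaller depth can suffice, but the worst-case depth is unchanged and local search can fail.

**Proposition 2.** *Let $m=d_x$.*

1. *If $(AA^\top,B)$ is controllable in the coordinates (2.2), every global minimizer of $\mathcal E_2$ is value equivalent.*
2. *In every dimension, some plant with $\nu=d_x$ has a global minimizer of $\mathcal E_\nu$ that is not value equivalent.*
3. *For every $\ell\ge2$ and every $H$, some scalar plant has a local minimizer of $\mathcal E_\ell$ that is not global.*

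*Proof.* For part 1, each $\Psi_k$ is surjective. Hence $\Phi_k=S_k\Psi_k$ for $k\le2$, with $S_k$ orthogonal. It follows that $FS_k=S_{k+1}A$ and $G=S_{k+1}B$ for $k=0,1$. In particular,
$$
FF^\top=S_1AA^\top S_1^\top=S_2AA^\top S_2^\top.
$$
So $S_2^\top S_1$ commutes with $AA^\top$ and fixes the columns of $B$. Controllability forces $S_1=S_2$. Then $FS_1=S_1A$, and $\Phi_k=S_1\Psi_k$ for all $k\ge1$.

For part 2, let $e_i$ denote the coordinate vectors. Take $B=e_1$ and $Q=\frac34I$, with $Ae_i=\frac12e_{i+1}$ for $i<d_x$ and $Ae_{d_x}=\frac12e_1$. Let $F$ agree with $A$ except that $Fe_{d_x}=-\frac12e_1$. Set $G=B$ and $M=-M^*$.

For $k\le d_x$, the state $\hat s_k$ is $s_k$ with its last $d_x-k$ coordinates negated, so the loss vanishes. At the next step, the first coordinate is $u-\frac12e_{d_x}^\top s_{d_x}$ in the model and $u+\frac12e_{d_x}^\top s_{d_x}$ in the plant. The other coordinates agree, so the values differ.

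For part 3, take $A=B=\lambda$, $Q=1-\lambda^2$, and $C=R=\Sigma_w=\Sigma_v=\sigma_u=1$, with $\lambda>0$ small. Write $F=\lambda\phi$, $G=\lambda\psi$ and $\mu=M\operatorname{Cov}(h_t)^{1/2}$, and define $\mu_*$ similarly from $M^*$. As $\lambda\to0$, the row vector $\mu_*$ converges to a vector of norm $1/\sqrt2$. On the ball of radius $1/2$ around $(\mu,\phi,\psi)=(\mu_*,-1,-1)$,
$$
\begin{aligned}
\tfrac12\mathcal E_\ell={}&\|\mu^\top\mu-\mu_*^\top\mu_*\|_F^2+\lambda^4\big\|[\phi\mu,\psi]^\top[\phi\mu,\psi]-[\mu_*,1]^\top[\mu_*,1]\big\|_F^2\\
&+\lambda^4(\ell-1)(\psi^2-1)^2+\mathcal O(\ell\lambda^6).
\end{aligned}
$$
Within this ball, the three squared expressions vanish together only at the center. By compactness, the loss is $\Omega(\lambda^4)$ on the boundary for small $\lambda$, while it is $\mathcal O(\ell\lambda^6)$ at the center. There is thus an interior local minimizer, and it has $F<0$. Zero loss at step 2 requires $FG^2=AB^2>0$, so this minimizer is not global. ∎

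## 6 Concluding remarks

We showed that multi-step cost prediction is enough to learn a latent model for LQG control. The inputs align the latent coordinates at depth $\nu+1$, and a smaller depth admits minimizers that plan incorrectly. A wide model can be trained by perturbed gradient descent without increasing the required depth or sample size.

Several limitations remain. The width and iteration bounds are large polynomials that we did not optimize. The proof uses the spectral penalty and the zeroed columns of the initialization. It allows $F$ to move during training, but does not show that this movement helps. The lower bound exhibits bad global minimizers, and does not show that gradient descent selects them. Finally, our data come from random inputs. Under self-play, later actions reveal later disturbances and can bias the unrolled model (Rezende et al., 2020), so that setting needs a separate analysis.
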